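# The complexity of linear sparse optimal control problems with intermediate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article establishes lower bounds for sparse optimal control with constraints at free intermediate times. We fix a controllable linear plant with box-bounded inputs. The input consists of activation budgets and affine intermediate constraints, which may couple different instants and have coefficients in a fixed real number field. The terminal time is free. Comparing the achievable cost with a threshold takes polynomial time if the system matrix is zero, and is complete for the existential theory of the reals if the matrix is nonzero and nilpotent. For every other real spectrum it is Turing equivalent to the theory of the real exponential field. If there is a non-real eigenvalue it is undecidable, apart from an explicit exceptional class that arises only over the rationals and that we leave open. We also show that, under the exponential time hypothesis and for every nonzero system matrix, grid search over the free instants solves the bounded-horizon problem with tolerances optimally, up to a constant factor in the exponent.

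## 1. Introduction

We ask how far the theory of sparse optimal control with intermediate constraints can be made effective. Sparse, or maximum hands-off, control minimizes the time for which the actuators are on [NQN16]. Kumar, Srikant, Chatterjee and Nagahara [KSCN20] combined this objective with constraints on a list of free instants and the states at those instants, as in [DK11], and with two-sided budgets on the activation time. They proved a maximum principle and proposed a hybrid of stochastic approximation and Newton iterations to solve the resulting equations.

Two improvements suggest themselves. One is to complete their necessary conditions to a checkable characterization of optimality. The other is to give an algorithm with a guarantee. We show that both meet obstructions already for linear plants and affine constraints, and that the spectrum of the plant determines the obstruction.

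The closest earlier work is that of Dantam and Pouly [DP21] on state-to-state reachability with bounded inputs. They proved decidability under Schanuel's conjecture for real spectra and for bounded horizons, and they showed that a variant with set targets is at least as hard as problems of continuous Skolem type. Our upper bounds use the same principle as theirs, a bound on the number of switchings. Undecidability is known for products of non-commuting matrix exponentials [OPSW19] and for multiple reachability in discrete time [KKOW24], where the matrices are part of the input. Linear constraints on switching points confined to a grid are NP-hard [Buc24]. We know of no earlier classification that applies to each plant separately.

Our first contribution is such a classification, Theorem 2.2. Its four classes are represented by the integrator, the double integrator, the first-order lag and the harmonic oscillator. The last is the plant of the first example in [KSCN20]. For it, no effectively checkable conditions characterize global optimality (Corollary 2.3).

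The main difficulty lies with damped oscillations. Encoding integers by the zeros of a sinusoid is an old idea [Ric68]. Here, however, the constraints are affine and the inputs can steer the plant only within a bounded region, so our construction multiplies only bounded quantities, whereas the integers occur as unbounded durations. We recover arithmetic from two incommensurable lattices of durations. Such pairs of lattices have been studied in logic [Hie16, HNP21], but the undecidability results there use alternating quantifiers, and a control problem offers only existential ones.

Our second contribution concerns numerical methods, which work on bounded horizons and with a tolerance $\varepsilon$. With $\nu$ free instants, a grid search examines on the order of $\varepsilon^{-\nu}$ linear programs. Theorem 4.1 shows that, under the exponential time hypothesis, the exponent cannot be reduced to $o(\nu)$ for any controllable plant with nonzero system matrix.

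The problem and the classification are stated in §2, and the proof occupies §3. The numerical bounds and some examples are in §4.

## 2. Problem Formulation

Fix a number field $K\subset\mathbb R$, whose elements are written by their rational coordinates in a fixed basis. Fix a controllable pair $A\in K^{d\times d}$, $B\in K^{d\times r}$, and consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)\in\mathbb U:=[-1,1]^r. \tag{1}$$
For vectors, $|\cdot|$ denotes the maximum norm.

A *process* consists of instants $t_0<\dots<t_\nu$, a measurable control on $[t_0,t_\nu]$, and a corresponding solution of (1). Its *activation time* and its vector of intermediate points are
$$s(t):=\operatorname{Leb}\{\tau\in[t_0,t]:u(\tau)\ne0\},\qquad \gamma:=\bigl((t_k,x(t_k))\bigr)_{k=0}^{\nu}.$$
We study the problem
$$\begin{aligned}\text{minimize}\quad& s(t_\nu)\\ \text{subject to}\quad& g_i(\gamma)\le0\quad\text{for finitely many } i,\\ &\underline s_k\le s(t_k)\le\overline s_k\quad\text{for }k\text{ in a given subset of }\{1,\dots,\nu\}.\end{aligned}\tag{OCP}$$
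The $g_i$ are affine, and their coefficients and the budgets $\underline s_k,\overline s_k$ lie in $K$. Equalities are written as pairs of inequalities. This is the problem of [KSCN20] with linear dynamics, affine constraints and no cost on $\gamma$.

An *instance* consists of $\nu$, written in unary, and the constraints. A process that satisfies them is *admissible*. As in [KSCN20], a *local minimizer* is optimal among the admissible processes whose instants and state trajectories are sufficiently close to its own.

We denote by $\mathsf D_K(A,B)$ the following decision problem: given an instance and $c\in K$, is there an admissible process of cost at most $c$? The plant is not part of the input.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the real field. It lies between NP and PSPACE. We write $\operatorname{Th}(\mathbb R_{\exp})$ for the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$. Its decidability is Tarski's exponential function problem, which has a positive answer under Schanuel's conjecture [MW96].

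**Definition 2.1.** Suppose that $A$ has a non-real eigenvalue. The pair $(A,K)$ is *exceptional* if all of the following hold:

- $K=\mathbb Q$;
- $A$ is diagonalizable over $\mathbb C$;
- no nonzero eigenvalue is purely imaginary;
- any two nonzero real parts of eigenvalues have a rational ratio, and so do any two nonzero imaginary parts.

Our main result is the following.

**Theorem 2.2.** *Let $K$, $A$ and $B$ be as above.*

- **(a)** *If $A=0$, then $\mathsf D_K(A,B)$ is decidable in polynomial time.*
- **(b)** *If $A$ is nonzero and nilpotent, then $\mathsf D_K(A,B)$ is $\exists\mathbb R$-complete.*
- **(c)** *If $A$ has real spectrum and is not nilpotent, then $\mathsf D_K(A,B)$ is Turing equivalent to $\operatorname{Th}(\mathbb R_{\exp})$.*
- **(d)** *If $A$ has a non-real eigenvalue and $(A,K)$ is not exceptional, then $\mathsf D_K(A,B)$ is undecidable, even for one fixed value of $\nu$.*

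*Moreover, there is $\kappa>0$, depending only on the plant, with the following property. For every rational $\delta\in(0,\kappa)$, the lower bounds in (b)–(d) hold for instances that have a minimizer and whose optimal cost is either at most $\delta$ or at least $\kappa$.*

Thus the classification is complete for every $K\ne\mathbb Q$. The lower bounds also apply to approximating the optimal cost within any constant factor.

**Corollary 2.3.** *In case (d) there are a computable sequence of instances $(I_n)$ and a single process that is a local minimizer of every $I_n$, such that the set of $n$ for which it is a global minimizer is not recursively enumerable.*

This process satisfies every valid necessary condition for local optimality, of any order. Every sound system of sufficient conditions with machine-checkable certificates fails to certify it in infinitely many instances in which it is globally optimal.

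**Remark 2.4.** For exceptional pairs we prove only that $\operatorname{Th}(\mathbb R_{\exp})$ is Turing reducible to $\mathsf D_K(A,B)$. We do not know whether they are undecidable.

**Remark 2.5.** The hard instances use free instants, constraints that couple several instants, and budgets with $\underline s_k=\overline s_k$. We make no claim about the subclass in which each constraint involves one instant only. The initial state can be prescribed to be $0$, except in Case 2 of §3.4, which treats purely imaginary eigenvalues.

## 3. Proof of the main result

We first reduce (OCP) to a finite-dimensional problem, which gives the upper bounds. Next we introduce systems of conditions on the uncontrolled flow and transform them into instances of (OCP). Finally we determine how much arithmetic these systems can express. All constants may depend on the plant and on $K$.

### 3.1. The finite-dimensional problem

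For $\tau>0$ let
$$\mathcal R(\tau):=\Bigl\{\Bigl(\int_0^\tau \mathbf 1_{u(t)\neq0}\,dt,\ \int_0^\tau e^{A(\tau-t)}Bu(t)\,dt\Bigr)\ :\ u:[0,\tau]\to\mathbb U\text{ measurable}\Bigr\}.$$
Triples $(t_k,s_k,x_k)$ with $s_0=0$ are the instants, activation times and states of a process if and only if, for $k=1,\dots,\nu$,
$$\tau_k:=t_k-t_{k-1}>0,\qquad (s_k-s_{k-1},\ x_k-e^{A\tau_k}x_{k-1})\in\mathcal R(\tau_k). \tag{2}$$

Put $V:=\{0\}\cup\{-1,1\}^r$. Let $\mathcal R_N(\tau)\subset\mathcal R(\tau)$ be the compact set produced by the $V$-valued piecewise constant controls with at most $N$ pieces.

**Lemma 3.1.** *There is $N$ such that $\mathcal R(\tau)=\operatorname{conv}\mathcal R_N(\tau)$ for $0<\tau\le1$. If $A$ has real spectrum, this holds for all $\tau>0$.*

*Proof.* By Lyapunov's convexity theorem, $\mathcal R(\tau)$ is convex, so it contains the compact set $\operatorname{conv}\mathcal R_N(\tau)$. For the reverse inclusion it suffices to show that each linear functional $(q_0,q)$ attains its supremum over $\mathcal R(\tau)$ on $\mathcal R_N(\tau)$.

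The supremum is attained by maximizing
$$H(t,v):=q_0\mathbf 1_{v\ne0}+\langle q,e^{A(\tau-t)}Bv\rangle$$
over $v\in\mathbb U$ for each $t$, and a maximizer can be found in $V$. For $v,v'\in V$, the difference $H(t,v)-H(t,v')$, as a function of $\tau-t$, solves a fixed linear differential equation of order $d+1$. Its characteristic roots are $0$ and the eigenvalues of $A$.

A nonzero solution of this equation has at most $d$ real zeros if all the roots are real. In general it has at most $d$ zeros in each interval of some fixed small length. In both cases of the lemma, the zeros of the nonzero differences cut $[0,\tau]$ into a bounded number of intervals. On each interval one element of $V$ is maximal throughout. ∎

*Proof of Theorem 2.2(a).* On an interval of length $\tau$, the possible pairs $(\sigma,w)$ of activation time and integral of the control are exactly those with
$$|w|\le\sigma\le\tau. \tag{3}$$
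Necessity is clear. If $w\neq0$, apply $u=w/\sigma$ for time $\sigma$. If $w=0$, apply a nonzero value and its negative for time $\sigma/2$ each.

For $A=0$, conditions (2) and the constraints therefore form a system of linear inequalities over $K$. The strict inequalities are handled by maximizing $\min(1,\tau_1,\dots,\tau_\nu)$. Linear programs over a fixed number field are solvable in polynomial time [Bel01]. ∎

*Proof of the upper bounds in (b) and (c).* Let $A$ have real spectrum. The points of $\mathcal R_N(\tau)$ are given by finitely many exponential polynomials in $\tau$ and the switching times, with real algebraic coefficients and exponents. By Lemma 3.1 and Carathéodory's theorem, (2) is a fixed existential formula of $\mathbb R_{\exp}$. If $A$ is nilpotent, this formula contains no exponentials.

The algebraic constants and the basis of $K$ are defined by their minimal polynomials and isolating intervals. Conjoining $\nu$ copies of the formula with the constraints and with $s_\nu\le c$ gives an equivalent existential sentence of polynomial size. ∎

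**Remark 3.2.** Suppose an integer bound $T$ on $t_\nu-t_0$ is given. Dividing each interval into $T$ equal parts gives, for every $A$, a sentence about the real field with the exponential and a restricted sine. That theory is decidable under Schanuel's conjecture; see [MW96, DP21]. Under the conjecture, the free horizon is therefore essential in (d).

### 3.2. Transformation of coasting systems to (OCP)

**Definition 3.3.** A *coasting system* has finitely many real unknowns, among them a distinguished vector $X\in\mathbb R^d$. It is a finite conjunction of affine equations and weak inequalities over $K$, and of relations of two types:
$$\begin{aligned}\mathsf C(\tau,a,b):&\quad \tau>0,\quad |a|\le1,\quad|b|\le1,\quad b=e^{A\tau}a;\\ \mathsf C^*(\tau,b):&\quad \tau>0,\quad b=e^{A\tau}X.\end{aligned}$$
A *solution* is an assignment that satisfies these conditions and in which $X$ is *periodic*, meaning that $e^{At}X=X$ for some $t>0$. In particular, $X=0$ is periodic.

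We need to steer the plant with a known activation time.

**Lemma 3.4.** *There are a rational $c_0>0$ and an integer $N_0$ with the following property. If $0<h\le1$ and $|a|,|b|\le c_0h^{N_0}$, then $a$ can be steered to $b$ in time $h$ by a $\mathbb U$-valued control that is nonzero almost everywhere.*

*Proof.* The Gramian $W(h)=\int_0^he^{At}BB^\top e^{A^\top t}dt$ is analytic in $h$ and nonsingular for $h>0$. Hence $\|W(h)^{-1}\|=O(h^{-N_0})$ on $(0,1]$ for some $N_0$. The analytic control
$$u(t)=B^\top e^{A^\top(h-t)}W(h)^{-1}(b-e^{Ah}a)$$
steers $a$ to $b$, and it takes values in $\mathbb U$ if $c_0$ is small. It has finitely many zeros unless it vanishes identically. In that case, replace it by a small nonzero polynomial control with $\int_0^he^{A(h-t)}Bu(t)\,dt=0$, which exists by counting dimensions. ∎

**Proposition 3.5.** *Let $\Sigma$ be a coasting system with $m$ relations of type $\mathsf C$, and let $h\in(0,1]$ be rational. In polynomial time one can construct an instance, and for each unknown a linear function of the instants, such that the values of these functions on admissible processes are exactly the solutions of $\Sigma$. Each admissible process starts and ends at $X$ and has cost $2mh$.*

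*Proof.* Put $\rho:=c_0h^{N_0}$ and $t_0:=0$. Call the intervals between consecutive instants *legs*. Each leg will be declared either *idle* or *active*. Active legs are constrained to have duration $h$. The budget at $t_k$ prescribes $s(t_k)$ to be $h$ times the number of active legs before $t_k$. Thus $u=0$ almost everywhere on idle legs.

The legs are arranged in blocks. We require that $x(t_0)=X$ and that each block end at the state $X$. There are three kinds of block.

1. *For each scalar unknown*, including the coordinates of $X$, there are three idle legs. The unknown is represented by the duration of the first minus that of the second.
2. *For each relation $\mathsf C^*(\tau,b)$* there are two idle legs. The first has duration $\tau$ and ends at $b$.
3. *For each relation $\mathsf C(\tau,a,b)$* there are six legs, of which the third and fifth are active. The first and fourth have duration $\tau$. The third ends at $X+\rho a$. The end state of the fourth is the end state of the first plus $\rho b$. We also require $|a|,|b|\le1$.

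Finally we impose the affine conditions of $\Sigma$. All these constraints are affine in $\gamma$.

Consider an admissible process. A block of the first kind shows that $X$ is periodic. A block of the second kind gives $b=e^{A\tau}X$. A block of the third kind gives
$$e^{A\tau}(X+\rho a)=e^{A\tau}X+\rho b,$$
that is, $b=e^{A\tau}a$. So the represented values solve $\Sigma$.

Conversely, take a solution of $\Sigma$ and a period of $X$. Choose positive durations that represent the unknowns and meet the constraints above. Adjust the last leg of each block so that the block ends at a multiple of the period. In a block of the third kind, also adjust the second leg so that the third ends at such a multiple.

The deviation $x(t)-e^{At}X$ obeys (1). By Lemma 3.4 we can steer it from $0$ to $\rho a$ on the third leg. It coasts to $\rho b$ on the fourth, and we steer it back to $0$ on the fifth. It vanishes elsewhere, and the resulting process is admissible. ∎

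### 3.3. Multiplication and the exponential function

From now on $A\ne0$. Call a set or a condition *expressible* if it is a coordinate projection of the solution set of a coasting system in which neither $X$ nor $\mathsf C^*$ occurs. Expressible conditions are closed under conjunction, existential quantification and affine substitution over $K$. The condition $y>0$ is expressed by $\mathsf C(y,0,0)$.

Complex unknowns are pairs of real ones. For complex vectors, $\mathsf C$ is imposed on the real and imaginary parts.

Miltzow and Schmiermann [MS21] showed, under mild conditions, that addition together with one curved equality constraint is $\exists\mathbb R$-hard. We shall need multiplication exactly, and the linear flow provides it.

**Lemma 3.6.** *The condition "$|y|\le1$, $|z|\le1$, $w=yz$" is expressible.*

*Proof.* Fix a positive rational $\eta_0\le e^{-2\|A\|}$. For $|\chi|\le\frac12$ and $|a|\le1$, the equation $b=e^{A\chi}a$ is equivalent to
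$$\exists b':\quad \mathsf C(1+\chi,\eta_0a,b')\ \text{ and }\ \mathsf C(1,\eta_0b,b'). \tag{4}$$

For $\chi=(\chi_0,\dots,\chi_{d-1})\in[-\frac12,\frac12]^d$ define
$$Z(\chi):=\sum_{i=0}^{d-1}A^i\bigl(e^{A\chi_i}-I\bigr).$$
By the Cayley–Hamilton theorem, $Z$ takes values in the span of $A,\dots,A^d$. We have $Z(0)=0$, and the derivative of $Z$ at $0$ maps onto that span. The image of $Z$ therefore contains a neighborhood of $0$ in the span. So there is a rational $\eta>0$ such that $\eta yA$ is a value of $Z$ whenever $|y|\le1$.

Choose a coordinate vector $e_j$ with $Ae_j\ne0$, and impose
$$Z(\chi)e_l=\eta yAe_l\quad(l=1,\dots,d),\qquad Z(\chi)(ze_j)=\eta wAe_j. \tag{5}$$
These equations are affine in $y,z,w$ and in the vectors $e^{A\chi_i}e_l$ and $e^{A\chi_i}(ze_j)$, which (4) supplies. The first $d$ equations say that $Z(\chi)=\eta yA$, and they can be solved for $\chi$. The last one then says that $w=yz$. ∎

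By scaling, multiplication on $[-R,R]^2$ is expressible, effectively in the integer $R$. Each real algebraic number is expressible as the only root of an integer polynomial in a rational interval. Hence *every polynomial equation or inequality with real algebraic coefficients in bounded unknowns is expressible*. We use this fact without further comment.

Let $\xi:=c_0e_1$, and let $\kappa$ be the least activation time that steers $0$ to $\xi$ in unit time. This minimum exists by Lemmas 3.4 and 3.1, and it is positive because $\xi\neq0$.

**Proposition 3.7.** *From a coasting system $\Sigma$ and a rational $\delta>0$ one can construct in polynomial time an instance that has a minimizer, and a rational $J_0\in(0,\delta]$, such that the optimal cost is $J_0$ if $\Sigma$ is solvable and $J_0+\kappa$ otherwise.*

*Proof.* Give each relation of $\Sigma$ its own arguments, tied to the old ones by affine equations. Let $y^\circ$ be the assignment in which these new durations equal $1$ and all other unknowns equal $0$. It satisfies every relation $\mathsf C$ and $\mathsf C^*$.

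Add an unknown $z\in\{0,1\}$, using Lemma 3.6. Write the affine conditions of $\Sigma$, including the ties, as inequalities $g(y)\le0$, and replace each by
$$g(y)\le z\,g(y^\circ).$$
For $z=0$ we recover $\Sigma$. For $z=1$ the assignment $y^\circ$ is a solution.

Add a relation $\mathsf C^*(1,b^*)$ with a new vector $b^*$. Apply Proposition 3.5, with $h$ so small that $J_0:=2mh\le\delta$. Then append a leg of duration $1$, with no budget, that ends at $b^*+z\xi$.

On this last leg the control must satisfy $\int_0^1e^{A(1-t)}Bu(t)\,dt=z\xi$. The least activation time is therefore $z\kappa$, and it is attained. ∎

It now suffices to prove the lower bounds for the solvability of coasting systems. The last assertion of Theorem 2.2 then follows as well.

*Proof of the lower bound in (b).* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+z=w$ and $yz=1$ has a solution with all unknowns in $[\frac12,2]$ [AAM18]. By Lemma 3.6 each such equation is expressed by a coasting system of constant size. ∎

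For an eigenvalue $\lambda$ of $A$, put $E_\lambda(\tau):=e^{\lambda\tau}$ if $\operatorname{Re}\lambda\le0$, and $E_\lambda(\tau):=e^{-\lambda\tau}$ otherwise.

**Lemma 3.8.** *The condition "$\tau>0$, $\zeta=E_\lambda(\tau)$" is expressible.*

*Proof.* Let $v$ be an eigenvector for $\lambda$ with algebraic entries of modulus at most $1$. Require $|\zeta|\le1$. Impose $\mathsf C(\tau,v,\zeta v)$ if $\operatorname{Re}\lambda\le0$, and $\mathsf C(\tau,\zeta v,v)$ otherwise. ∎

*Proof of the lower bound in (c) and of Remark 2.4.* In both situations some eigenvalue $\lambda$ has real part $\alpha\ne0$. For $|y|,|z|\le R$, the equation $z=e^y$ holds if and only if there are $\tau,\tau'>0$ with
$$2|\alpha|\tau=R+1,\qquad 2|\alpha|\tau'=R+1-y,\qquad z\,|E_\lambda(\tau)|^2=|E_\lambda(\tau')|^2.$$
All the quantities here are bounded in terms of $R$. So this condition is expressible, effectively in $R$.

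By introducing unknowns, an existential sentence of $\mathbb R_{\exp}$ can be rewritten effectively as a system of equations of the forms $y=1$, $y+z=w$, $yz=w$ and $z=e^y$. The sentence is true if and only if, for some integer $R$, the system has a solution with all unknowns in $[-R,R]$. An oracle for $\mathsf D_K(A,B)$ therefore lets us enumerate the true existential sentences.

Macintyre and Wilkie [MW96] proved, unconditionally, that $\operatorname{Th}(\mathbb R_{\exp})$ is axiomatized by a recursive set of sentences together with the true existential sentences. This also follows from [BG26, Theorem 12.4 and Proposition 4.10]. With the oracle we can thus enumerate the whole theory. We decide a sentence by waiting for it or its negation to appear. ∎

### 3.4. Oscillating plants

Let $A$ have an eigenvalue $\lambda$ with imaginary part $\omega\ne0$, and put $p:=\pi/|\omega|$. The equation $\operatorname{Im}E_\lambda(\tau)=0$ selects the positive multiples of $p$. Taking differences shows that $p\mathbb Z$ is expressible. Intersecting with a rational interval shows that the constant $p$ is expressible.

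**Proposition 3.9.** *Suppose that $(A,K)$ is not exceptional, and let $P$ be a polynomial with integer coefficients. There is a computable sequence $(\Sigma_n)$ of coasting systems, differing only in the coefficients of one affine equation, such that $\Sigma_n$ is solvable if and only if $P(n,q_1,\dots,q_k)=0$ has a solution in integers.*

To handle unbounded numbers we use *quotient unknowns*. Such an unknown is a pair $(y',y'')$ with $|y'|\le1$ and $0<y''\le1$, standing for the value $y'/y''$. Every real number is such a value.

After clearing denominators, any polynomial equation with real algebraic coefficients in quotient unknowns and bounded unknowns is expressible. In particular, equality of values is expressible, so the choice of representing pair is immaterial. Also, the condition that the value is $n$ is the affine equation $y'=ny''$. Proposition 3.9 therefore follows whenever "$q\in\mathbb Z$" is expressible for a quotient unknown $q$.

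The next two lemmas supply the arithmetic.

**Lemma 3.10.** *Suppose that $\theta p\mathbb Z$ is expressible for a real algebraic number $\theta>0$ of degree at least three. Then $\{(\theta pn,\theta pn^2):n\in\mathbb Z\}$ is expressible.*

*Proof.* Take unknowns $pm,pa,pb$ in $p\mathbb Z$ and unknowns $\theta pn,\theta pb',\theta pc$ in $\theta p\mathbb Z$. Form the sums
$$Y=pm+\theta pn,\qquad W=pa+\theta pb',\qquad W'=pb+\theta pc.$$
Fix an integer $R\ge p(1+\theta)$ and impose
$$|Y|,|W|,|W'|\le R,\qquad Y^2=p(W+\theta W').$$
This is expressible, since only bounded unknowns are multiplied. The equation reads
$$(m+\theta n)^2=a+(b+b')\theta+c\theta^2.$$
As $1,\theta,\theta^2$ are linearly independent over $\mathbb Q$, it forces $c=n^2$.

Conversely, given $n$, take
$$m=-\lfloor\theta n\rfloor,\quad a=m^2,\quad c=n^2,\quad b=-\lfloor\theta c\rfloor,\quad b'=2mn-b.$$
The equation holds, and $Y,W'\in[0,p)$. Hence $|W|=|Y^2/p-\theta W'|\le R$. ∎

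For quadratic $\theta$ this comparison of coefficients fails. We use instead a Pell equation whose solutions are bounded in one real embedding, a device taken from Denef's work on Hilbert's tenth problem [Den75]. Here it serves to produce large algebraic integers as quotients of bounded ones.

**Lemma 3.11.** *Suppose that $\theta p\mathbb Z$ is expressible for a real quadratic irrational $\theta$. Then "$q\in\mathbb Z$" is expressible for a quotient unknown $q$.*

*Proof.* Write $\mathbb Q(\theta)=\mathbb Q(\sqrt D)$ with $D>1$ squarefree. Let $\mathcal O$ be its ring of integers, which is dense in $\mathbb R$. A bar denotes conjugation in this field.

*Step 1: bounded elements of $\mathcal O$.* Choose an integer $l\ge1$ with $l\theta\in\mathcal O$. The subgroup $\mathbb Z+l\theta\mathbb Z$ has finite index in $\mathcal O$. A set $F$ of coset representatives is a finite set of algebraic numbers, so it is expressible. For $|y|\le R$,
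$$y\in\mathcal O\iff p(y-f)\in p\mathbb Z+l\,\theta p\mathbb Z\ \text{ for some }f\in F.$$
Thus $\mathcal O\cap[-R,R]$ is expressible.

*Step 2: the Pell group.* Let
$$G:=\{(a,b)\in\mathcal O^2:a^2+\sqrt D\,b^2=1\}.$$
Identify $(a,b)$ with $a+iD^{1/4}b$. Then $G$ is a subgroup of the unit circle.

The quartic field $\mathbb Q(iD^{1/4})$ has two real embeddings and one pair of complex embeddings. By Dirichlet's unit theorem, the unit group of the order $\mathcal O[iD^{1/4}]$ has rank two, while that of $\mathcal O$ has rank one. The group $G$ is the kernel of the relative norm between them. It is therefore infinite, and hence dense in the circle.

The map $(a,b)\mapsto\bar a+D^{1/4}\bar b$ embeds $G$ in $\mathbb R^\times$. Its image is discrete. Indeed, bounds on this number and on its inverse $\bar a-D^{1/4}\bar b$ bound $\bar a$ and $\bar b$, while $|a|,|b|\le1$ always. Consequently $G=\{\pm\varsigma^n:n\in\mathbb Z\}$ for some $\varsigma$. Writing $\varsigma^n=(a_n,b_n)$, we may assume that
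$$D^{1/4}\,\bar b_n=\sinh(n\ell)\quad\text{for some }\ell>0. \tag{6}$$

For nonzero $o\in\mathcal O$, let $G_o$ consist of the elements whose second coordinate is divisible by $o$. This is a subgroup of $G$ containing $-1$.

*Step 3: an unbounded subset of $\mathcal O$.* Let $\mathcal B$ be the set of numbers
$$\beta=\frac{a'b'}{ab},\qquad\text{where }\ (a,b),(a',b')\in G,\quad a^2\le\tfrac34,\quad b'/b\in\mathcal O.$$
Here $|b|\ge\frac12D^{-1/4}$, so $|b'/b|\le2$. Also $a\ne0$, because $G$ has no element of order four. By Step 1, membership in $\mathcal B$ is expressible for a quotient unknown.

We claim that $\mathcal B\subset\mathcal O$. Write $(a,b)=\pm\varsigma^{\pm m}$ with $m\ge1$. Then $G_b=\pm\varsigma^{m'\mathbb Z}$ for some positive divisor $m'$ of $m$.

Suppose that $m'<m$. Then $m\ge2m'$, so (6) gives $|\bar b|>2\bar b_{m'}>0$. We also have $|b|\ge\frac12|b_{m'}|$. The nonzero algebraic integer $b_{m'}/b$ would then have norm of modulus less than $1$, which is impossible.

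Hence $m'=m$, and $(a',b')$ is a power of $(a,b)$ up to sign. Its square is a power of $(a,b)^2$ and so belongs to $G_{2ab}$. This says that $2ab$ divides $2a'b'$, which proves the claim.

The set $\mathcal B$ is unbounded. To see this, write $(a,b)=e^{i\psi}$ and take $(a',b')=(a,b)^n$. Then $\beta=\sin(2n\psi)/\sin(2\psi)$. By density we may let $\psi\to\pi/2$, and then $|\beta|\to n$.

*Step 4: conclusion.* A real number $q$ belongs to $\mathcal O$ if and only if
$$q=\beta y+y'\quad\text{for some }\beta\in\mathcal B\text{ and }y,y'\in\mathcal O\cap[-1,1].$$
Sufficiency follows from Step 3. For necessity, choose $\beta\in\mathcal B$ with $|\beta|>|q|$, choose $y\in\mathcal O$ close enough to $q/\beta$, and put $y'=q-\beta y$.

So "$q\in\mathcal O$" is expressible for a quotient unknown. By Denef's theorem [Den75], there is a polynomial $Q$ over $\mathcal O$ such that an element $q\in\mathcal O$ lies in $\mathbb Z$ exactly when $Q(q,\cdot)$ has a zero with coordinates in $\mathcal O$. The lemma follows. ∎

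*Proof of Proposition 3.9.* By Definition 2.1, at least one of the following three cases occurs.

*Case 1: $A$ is not diagonalizable.* Choose an eigenvalue $\lambda'$ and linearly independent vectors $v_1,v_2$, with algebraic entries of modulus at most $\frac12$, such that $Av_1=\lambda'v_1$ and $Av_2=\lambda'v_2+v_1$. With $\zeta$ real and $\zeta_1,\zeta_2$ complex, impose
$$0<\zeta\le1,\qquad|\zeta_1|,|\zeta_2|\le1,\qquad \mathsf C(\tau,\ \zeta v_2,\ \zeta_1v_1+\zeta_2v_2).$$
These conditions force $\zeta_2=\zeta e^{\lambda'\tau}\ne0$ and $\zeta_1=\tau\zeta_2$. They can be met for every $\tau>0$ by taking $\zeta$ small.

Adding $\tau\in p\mathbb Z$ and $\zeta_1=qp\zeta_2$ expresses that the quotient unknown $q$ is a positive integer. Differences give $\mathbb Z$.

*Case 2: $A$ has a nonzero purely imaginary eigenvalue.* Here we use $X$. Every vector in the real invariant plane associated with an eigenvector for this eigenvalue is periodic, and $Ae^A$ is invertible on that plane. Choose an index $j$ and a vector $X_0$ in the plane with $(Ae^AX_0)_j=1$. Put $\varrho:=(Ae^AX)_j$.

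For an unknown $y$ with $|y|\le1$, impose $Z(\chi)=\eta yA$ as in Lemma 3.6. Then
$$\eta\,y\varrho=\bigl(Z(\chi)e^AX\bigr)_j=\sum_{i=0}^{d-1}\Bigl(A^i\bigl(e^{A(1+\chi_i)}X-e^AX\bigr)\Bigr)_j.$$
The right side is linear in vectors supplied by $\mathsf C^*$. So the product $y\varrho$ is available as an unknown, although $\varrho$ is unbounded.

Take quotient unknowns $q_i=y_i/y''$, for $0\le i\le k$, with a common denominator. Impose
$$y''\varrho=p,\qquad y_i\varrho\in p\mathbb Z.$$
This forces each $q_i$ to be an integer. Every integer vector arises in this way, by taking $X$ to be a large positive multiple of $X_0$. Adding $P(q_0,\dots,q_k)=0$ and $y_0=ny''$ gives $\Sigma_n$.

*Case 3: $K\ne\mathbb Q$, or one of the ratios in Definition 2.1 is irrational.* We first find an irrational algebraic $\theta>0$ for which $\theta p\mathbb Z$ is expressible.

- If $K\ne\mathbb Q$, any positive irrational $\theta\in K$ will do.
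- If two nonzero imaginary parts have an irrational ratio, then $\theta=|\omega/\omega'|$ is irrational for one of them, say $\omega'$. The lattice $\theta p\mathbb Z=(\pi/|\omega'|)\mathbb Z$ is expressible as before.
- If eigenvalues $\lambda_1,\lambda_2$ have nonzero real parts with an irrational ratio, put $\theta=|\operatorname{Re}\lambda_1/\operatorname{Re}\lambda_2|$. For positive $\tau,\tau'$, the equation $|E_{\lambda_1}(\tau)|^2=|E_{\lambda_2}(\tau')|^2$ says that $\tau'=\theta\tau$. Apply this to $\tau\in p\mathbb Z$ and take differences.

If $\theta$ is quadratic, Lemma 3.11 finishes the proof. Otherwise represent each integer $n$ by $\theta pn$. The unit and addition are expressible, and so is squaring by Lemma 3.10. Multiplication follows from $2nn'=(n+n')^2-n^2-n'^2$. The parameter $n$ enters through one affine equation, which says that an unknown is $n$ times the unit. ∎

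*Proof of Theorem 2.2(d) and Corollary 2.3.* By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], we can choose $P$ so that
$$S:=\{n\in\mathbb N:P(n,\cdot)\text{ has an integer zero}\}$$
is recursively enumerable but not recursive. Apply Proposition 3.7 to the systems $\Sigma_n$. The resulting instances $I_n$ have the same legs, the same budgets and the same $J_0$. Their optimal cost is $J_0$ exactly when $n\in S$. This proves (d).

The assignment $y^\circ$ does not depend on $n$. Fix a process that realizes it with $z=1$ and has an optimal last leg. This process is admissible for every $I_n$ and has cost $J_0+\kappa$.

On admissible processes, $z$ is a linear function of the instants with values in $\{0,1\}$. Nearby admissible processes therefore also have $z=1$, and they cost at least $J_0+\kappa$. So the process is a local minimizer of every $I_n$. It is a global minimizer exactly when $n\notin S$, and the complement of $S$ is not recursively enumerable. ∎

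## 4. Numerical Methods and Examples

### 4.1. Optimality of grid search

Theorem 2.2 concerns exact constraints. We now bound the horizon and allow a tolerance.

Call an instance *normalized* if it includes the constraints $t_0=0$, $x(t_0)=0$ and $t_\nu\le T$ for a positive integer $T$, and if all coefficients in the linear parts of the $g_i$ have modulus at most $1$. Let $L$ be its length, and let $1/\varepsilon$ be a positive integer. A process is *$\varepsilon$-admissible* if it satisfies those three constraints exactly and all other constraints and budgets within $\varepsilon$.

The *tolerance problem* is to answer yes if an admissible process exists, and no if no $\varepsilon$-admissible process exists. In between, either answer is allowed. A bound on the cost can be included as a budget at $t_\nu$.

The exponential time hypothesis (ETH) asserts that for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. It implies that the existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ [CHKX06].

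**Theorem 4.1.** *Fix a controllable plant as in §2.*

- **(a)** *The tolerance problem can be solved in time $f(\nu,T)\,\varepsilon^{-\nu}(L/\varepsilon)^{O(1)}$ for some computable $f$.*
- **(b)** *If $A\ne0$ and ETH holds, it cannot be solved in time $f(\nu,T)\,(L/\varepsilon)^{o(\nu)}$ for any computable $f$.*

*Proof.* (a) Divide $[0,T]$ into cells of length $1/M$. By (3), the possible activation times $\sigma_j$ and control integrals $w_j$ on the cells are described by $|w_j|\le\sigma_j\le1/M$. Put
$$\hat x_0=0,\qquad \hat x_{j+1}=(I+A/M)\hat x_j+Bw_j.$$
For every control with these integrals, the usual error estimate for Euler's method gives $|x(j/M)-\hat x_j|\le C(T)/M$. Moreover, $x$ and $s$ are Lipschitz with a constant depending only on $T$.

Replace each instant by a grid point $j/M$ within distance $1/M$, the state there by $\hat x_j$, and the activation time by $\sum_{i<j}\sigma_i$. This changes each constraint by at most $C(\nu,T)/M$. Choose $M=\lceil2C(\nu,T)/\varepsilon\rceil$.

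For each nondecreasing $\nu$-tuple of grid points, test the linear program in $(\sigma_j,w_j,\hat x_j)$ obtained by relaxing the constraints by $\varepsilon/2$. There are at most $(TM+1)^\nu$ such programs. An admissible process, with its control extended by zero, makes one of them feasible. Conversely, a feasible program yields an $\varepsilon$-admissible process once the instants are moved by at most $1/M$ to make them strictly increasing in $(0,T]$.

(b) Take a graph on $\{1,\dots,n\}$ and an integer $k$ with $2\le k\le n$. Introduce unknowns $y_i\in[1/n,1]$ and $w_i=y_i^2$ for $i=1,\dots,k$, using (4) and (5). For all $i<j$ and all non-adjacent vertices $a,b$, including $a=b$, impose
$$\Bigl(w_i-\frac{2a}{n}y_i+\frac{a^2}{n^2}\Bigr)+\Bigl(w_j-\frac{2b}{n}y_j+\frac{b^2}{n^2}\Bigr)\ge\frac1{n^2}. \tag{7}$$
This inequality is affine. When the squares are exact, its left side is $(y_i-a/n)^2+(y_j-b/n)^2$. A clique $a_1,\dots,a_k$ therefore gives a solution with $y_i=a_i/n$, in which all unknowns are bounded by a constant.

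Add $X=0$ and apply Proposition 3.5 with $h=1$. Bound every leg by a constant large enough to realize the solutions just described, and add $x(t_0)=0$ and the resulting bound on $t_\nu$. After dividing the affine constraints by a constant, we have a normalized instance with $\nu=\Theta(k)$, $T=O(k)$ and $L=n^{O(1)}$. It has an admissible process if the graph has a $k$-clique.

Now consider an $\varepsilon$-admissible process. The implied constants below are independent of $n$ and $k$. Each idle leg has bounded duration and activation time at most $2\varepsilon$, so it follows the uncontrolled flow up to $O(\varepsilon)$. Each block starts within $O(\varepsilon)$ of the origin. Hence the represented unknowns satisfy the affine conditions up to $O(\varepsilon)$, and each relation $\mathsf C(\tau,a,b)$ holds in the form $b=e^{A\tau}a+O(\varepsilon)$.

Then (4) gives $b=e^{A\chi}a+O(\varepsilon)$. From (5) we obtain first $Z(\chi)=\eta y_iA+O(\varepsilon)$, and then $w_i=y_i^2+O(\varepsilon)$.

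Take $\varepsilon=1/(C_1n^2)$ for a large integer constant $C_1$. Choose vertices $a_i$ with $|y_i-a_i/n|\le1/(2n)$. For $(a,b)=(a_i,a_j)$, the left side of (7) is at most $1/(2n^2)+O(\varepsilon)$. This would violate (7) by more than the tolerance, so $a_i$ and $a_j$ are adjacent. Thus the $a_i$ form a $k$-clique.

An algorithm with the stated running time would therefore decide the clique problem in time $f'(k)n^{o(k)}$, contrary to ETH. ∎

**Remark 4.2.** The clique is read off from the instants alone. Part (b) therefore applies to any method, direct or indirect, that is guaranteed to return the instants of an $\varepsilon$-admissible process whenever an admissible process exists. For randomized methods with bounded error probability, including any based on stochastic approximation, the same reduction applies under the randomized form of ETH.

### 4.2. Examples

**Example 4.3.** Take $K=\mathbb Q$. The problem is polynomial for $\dot x=u$ and $\exists\mathbb R$-complete for $\ddot y=u$. For the scalar plant $\dot x=-x+u$, an exact algorithm exists if and only if Tarski's exponential function problem has a positive answer.

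**Example 4.4.** The harmonic oscillator $\ddot y+y=u$ is the first example in [KSCN20]. It falls under Case 2. With rational constraints, a free initial state and a free horizon, no algorithm approximates its optimal activation time within a constant factor, even when a minimizer is known to exist.

**Example 4.5.** In the opinion dynamics of [KSCN20] on an undirected graph, $-A$ is a symmetric Laplacian. Suppose that the data lie in $K$ and that $AB\ne0$. Then the conclusion of Theorem 2.2(c) holds whether or not $(A,B)$ is controllable. The upper bound did not use controllability. For the lower bound, constrain $x(t_0)$ to the controllable subspace, on which $A$ has a nonzero real eigenvalue.

**Example 4.6.** Stability does not restore decidability. The characteristic polynomial of $\dddot y+2\ddot y+\dot y+y=u$ is Hurwitz and irreducible, with discriminant $-23$. If $\lambda$ is its real root, the other two roots have real part $-1-\lambda/2$, an irrational multiple of $\lambda$. The problem for this plant is therefore undecidable over $\mathbb Q$.

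For the damped oscillator $\ddot y+\dot y+y=u$, the problem is undecidable over $\mathbb Q(\sqrt2)$. Over $\mathbb Q$ this plant is exceptional, and it is the simplest case that we leave open.
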